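# FLUCTUATIONS OF CONSISTENT REGRESSION ESTIMATORS BASED ON BIASED DATA

Claude

*Autonomous unpublished manuscript*

Guo and Kou proved that a wavelet regression estimator based on biased data is consistent without smoothness assumptions. We ask how many times any consistent estimator must move by $\varepsilon$ as the sample grows. We assume a known, bounded, positive design density on the unit cube, a known, bounded, positive bias, and responses with range $[-1,1]$. In $L^2$ we find the minimax number of such moves as $\varepsilon\to0$, with its exact constant. It is asymptotic to $\varepsilon^{-2}$ when the bias is bounded below, and to $4\varepsilon^{-2}$ for length-biased mean regression. For an explicit class of biases it is infinite. For that class, if the normalizing constant exceeds $\theta$, the number in $L^p$ $(2\le p<\infty)$ is asymptotic to an explicit multiple of $\varepsilon^{-p}\ln(1/\theta)$ as $\varepsilon,\theta\to0$.

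*AMS 2020 Subject Classification:* 62G08, 62G20, 62C20.

*Key words:* consistency, regression estimation, biased data, fluctuations, lower bound.

## 1. INTRODUCTION

Suppose that we observe an i.i.d. sequence $(X_1,Y_1),(X_2,Y_2),\ldots$ with density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad (x,y)\in S\times J. \tag{1}$$

Here $S=[0,1]^d$, $J\subseteq\mathbb R$ is an interval, $g$ is the unknown density of a pair $(U,V)$, and $\mu=\mathbb E\,\omega(U,V)$. We wish to estimate

$$r(x)=\mathbb E(\rho(V)\mid U=x),\qquad x\in S. \tag{2}$$

Throughout, $\omega$ and the density $h$ of $U$ are known, positive and bounded. They need not be bounded away from zero. The function $\rho$ is known, bounded and not a.e. constant. After an affine change, $|\rho|\le1$, $\operatorname{ess\,inf}\rho=-1$ and $\operatorname{ess\,sup}\rho=1$. Norms refer to Lebesgue measure on $S$.

For $r$ in a Besov ball, convergence rates in this model are due to Chesneau and Shirazi [3] and Kou and Liu [11, 12]. Guo and Kou [5] remove the smoothness assumption. When $\omega$ and $h$ are bounded below, they prove mean $L^p$ consistency of a linear wavelet estimator for $p<\infty$, and also for $p=\infty$ under continuity and decay conditions. They work on $\mathbb R^d$, but a density can be bounded below only on a set of finite measure, so we use a cube.

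Without smoothness, convergence can be arbitrarily slow even for unbiased data [6, Chapter 3]. There is, however, another way to quantify it. Let $N_{\varepsilon,p}(\widehat r)$, the *number of $\varepsilon$-fluctuations* of an estimator $(\widehat r_n)$, be the supremum of all $N$ for which there exist

$$n_1<n_1'\le n_2<n_2'\le\cdots\le n_N<n_N'\quad\text{with}\quad \|\widehat r_{n_t'}-\widehat r_{n_t}\|_p\ge\varepsilon\quad(1\le t\le N). \tag{3}$$

A bound on this number limits how often the estimate is substantially revised.

This paper finds the best such bound, uniform in $g$, that a consistent estimator can satisfy. The answer depends on the values that $\rho$ takes where $\omega$ is nearly zero. For $J=(0,1)$ and $\rho(y)=2y-1$, our theorems give the following.

| Bias $\omega$ | Minimax number of fluctuations in $L^2$, for small $\varepsilon$ and $\theta$ |
|---|---|
| bounded below | $(1+o(1))\,\varepsilon^{-2}$ |
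| $y$ | $(4+o(1))\,\varepsilon^{-2}$ |
| $y(1-y)$ | $\infty$ |
| $y(1-y)$, given $\mu>\theta$ | $(4+o(1))\,\varepsilon^{-2}\ln(1/\theta)$ |

We also find the order for every $p<\infty$, and show that no uniform bound exists for $p=\infty$.

Fluctuation bounds are a standard substitute for rates in ergodic and martingale theory; see Jones et al. [9], Avigad and Rute [1] and Neri and Powell [14]. The exponent $\max(p,2)$ below is the one familiar for martingales [15]. Hjort and Fenstad [7] count the times at which an estimator is far from its target under a fixed distribution. Kelly and Mayo-Wilson [10] force consistent causal discovery methods to reverse their conclusions repeatedly, and Lemma 2.1 follows their idea. We know of no earlier result on the effect of a sampling bias. When $\omega$ approaches zero, the successive estimates need not behave like a martingale, and this effect is our main subject.

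## 2. THREE CASES AND THREE LEMMAS

This section classifies the biases and prepares the lower bounds. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive factor independent of $g$, $\varepsilon$, $\theta$ and the running indices. The symbol $\sim$ means that both hold.

Put $w=\omega h$ and $q=g/h$. Then $q$ ranges over the set $\mathcal Q$ of conditional densities on $J$ given $x\in S$, and $f=wq/\mu(q)$. Write

$$\mu(q)=\iint wq,\qquad r_q=\int\rho q\,dy,\qquad v_q=\int(\rho-r_q)^2q\,dy,\qquad \Phi(q)=\int_Sv_q .$$

Note that $0\le v_q\le1$. For $\theta\ge0$, let $\mathcal Q_\theta=\{q:\mu(q)>\theta\}$, so that $\mathcal Q_0=\mathcal Q$. Define

$$\mathcal N_p(\varepsilon,\theta)=\inf_{\widehat r}\ \sup_{q\in\mathcal Q_\theta}\mathbb E_qN_{\varepsilon,p}(\widehat r).$$

The infimum is over all estimators such that $\|\widehat r_n-r_q\|_p\to0$ in probability for each $q\in\mathcal Q_\theta$. They may depend on $\varepsilon$, $\theta$ and $p$.

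**Case I.** $\operatorname{ess\,inf}_y\omega(x,y)>0$ for all $x$ in some set of positive measure.

Outside Case I, the sets $\{y:w(x,y)<t\}$ have positive measure for a.e. $x$ and all $t>0$. Let $a^{(t)}(x)$ and $b^{(t)}(x)$ be the essential infimum and supremum of $\rho$ on these sets. They are measurable by Fubini's theorem. As $t\downarrow0$, they have monotone limits

$$a^{(t)}\uparrow a,\qquad b^{(t)}\downarrow b,\qquad a\le b.$$

Thus $[a(x),b(x)]$ is the range of the responses that are almost never sampled at $x$.

**Case II.** Case I fails and $a=b$ a.e.

**Case III.** Case I fails and $a<b$ on a set of positive measure.

In Cases II and III, put

$$\Lambda_p=\|b-a\|_p^p,\qquad \Gamma_p(q)=\int_S\max\{|r_q-a|,|r_q-b|\}^p .$$

We say that a sequence $(q_i)$ *mimics* $q$ if $\mathbb P_{q_i}(\mathcal E)\to\mathbb P_q(\mathcal E)$ for every event $\mathcal E$ determined by finitely many observations.

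Fix $1\le p\le\infty$, $\varepsilon>0$, $0<\alpha<1$ and an integer $n_0$. Fix also an estimator that is $L^p$ consistent in probability on a class $\mathcal Q'\subseteq\mathcal Q$. We say that $q\in\mathcal Q'$ *forces $N$ fluctuations* if (3) holds with $n_1\ge n_0$ with $\mathbb P_q$-probability greater than $1-\alpha$. Every $q\in\mathcal Q'$ forces $0$ fluctuations.

**LEMMA 2.1.** *Suppose that $q$ forces $N$ fluctuations and that $q_i\in\mathcal Q'$ mimic $q$. Then $q_i$ forces $N$ fluctuations for all large $i$. If moreover $\liminf_i\|r_{q_i}-r_q\|_p>\varepsilon$, then $q_i$ forces $N+1$ fluctuations for all large $i$.*

*Proof.* Given $\gamma>0$, let $\mathcal E$ be the event that $N$ fluctuations occur between times $n_0$ and $n$ and that $\|\widehat r_n-r_q\|_p<\gamma$. Fix $n\ge n_0$ so large that $\mathbb P_q(\mathcal E)>1-\alpha$. Then $\mathbb P_{q_i}(\mathcal E)>1-\alpha$ for large $i$, which proves the first assertion.

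For the second, choose $\gamma$ so that $\|r_{q_i}-r_q\|_p>\varepsilon+2\gamma$ for large $i$. For each large $i$, consistency at $q_i$ gives $n'>n$ with

$$\mathbb P_{q_i}\big(\mathcal E\cap\{\|\widehat r_{n'}-r_{q_i}\|_p<\gamma\}\big)>1-\alpha.$$

On this event, $(n,n')$ is one more fluctuation. □

The next two lemmas use an elementary fact. If $\chi_i$ are uniformly bounded functions on $S^n$, and $\chi_i$ has mean value $c$ on each dyadic cube of side $2^{-i}$, then

$$\int\chi_i\phi\to c\int\phi\qquad\text{for all }\phi\in L^1(S^n). \tag{4}$$

Indeed, this holds for dyadic step functions, which are dense. For $0<\eta<1$, let $E_i(\eta)$ be the set of $x\in S$ such that $2^i$ times the first coordinate of $x$ has fractional part less than $\eta$.

The first perturbation converts conditional variance into movement of $r$. It is a linear tilt of the kind used in stochastic localization [4].

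**LEMMA 2.2.** *Let $q\in\mathcal Q$ and let $c:S\to[0,\frac12]$ be measurable. There are $q_i\in\mathcal Q$ that mimic $q$ and satisfy*

$$|r_{q_i}-r_q|=cv_q,\qquad \Phi(q_i)\to\Phi(q)-\|cv_q\|_2^2,$$

*as well as $\iint\phi q_i\to\iint\phi q$ for every bounded measurable $\phi$. In particular, $\mu(q_i)\to\mu(q)$.*

*Proof.* Put $e_i=2\cdot\mathbf 1_{E_i(1/2)}-1$ and

$$q_i=q\,[1+e_ic\,(\rho-r_q)].$$

Since $|\rho-r_q|\le2$, we have $q_i\in\mathcal Q$, and $r_{q_i}=r_q+e_icv_q$. The convergence of $\iint\phi q_i$ follows from (4). So does that of $\Phi(q_i)=\iint\rho^2q_i-\|r_{q_i}\|_2^2$.

If $\mathcal E$ depends on the first $n$ observations, then

$$\mu(q_i)^n\,\mathbb P_{q_i}(\mathcal E)=\int_{\mathcal E}\prod_{t=1}^n(wq_i)(x_t,y_t). \tag{5}$$

Expand the product. The leading term gives $\mu(q)^n\mathbb P_q(\mathcal E)$. Every other term is the integral of a fixed integrable function against a nonempty product of factors $e_i(x_t)$, and tends to zero by (4). □

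The second perturbation replaces the responses on a finely spread set by responses that are almost never sampled. Hiding mass from a finite sample goes back to Bahadur and Savage [2]. Here the hidden mass need not be small, because the unknown $\mu$ absorbs it.

**LEMMA 2.3.** *Assume Case II or III. Let $q\in\mathcal Q$, $0<\eta<1$ and $1\le p<\infty$, and let $u$ be measurable with $a\le u\le b$. There are $q_i\in\mathcal Q$ that mimic $q$ and satisfy*

$$\mu(q_i)\to(1-\eta)\mu(q),\qquad \liminf_i\Phi(q_i)\ge\eta\int_S(u-a)(b-u).$$

*If $u(x)$ is an endpoint of $[a(x),b(x)]$ farthest from $r_q(x)$, then also*

$$\|r_{q_i}-r_q\|_p^p\to\eta\,\Gamma_p(q),\qquad \Gamma_p(q_i)\to(1-\eta)\Gamma_p(q)+\eta\Lambda_p. \tag{6}$$

*Proof.* By the definition of $a$, the set

$$\{y:\ w(x,y)<1/i,\ |\rho(y)-a(x)|<1/i\}$$

has positive measure for a.e. $x$. Let $s_i^a(x,\cdot)$ be the normalized restriction of $\exp(-y^2)$ to this set. Define $s_i^b$ in the same way. Write $u=(1-\beta)a+\beta b$ with $\beta:S\to[0,1]$ measurable, and put $s_i=(1-\beta)s_i^a+\beta s_i^b$. Uniformly in $x$, the mean and variance of $\rho$ under $s_i(x,\cdot)$ are $u+O(1/i)$ and $(u-a)(b-u)+O(1/i)$.

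Let $q_i=s_i$ for $x\in E_i(\eta)$, and $q_i=q$ elsewhere. Since $\iint ws_i\le1/i$, replacing $q_i$ by $q\mathbf 1_{S\setminus E_i(\eta)}$ changes the right side of (5) by $o(1)$. By (4), that side therefore tends to $(1-\eta)^n\mu(q)^n\mathbb P_q(\mathcal E)$. Taking the sure event gives the limit of $\mu(q_i)$, and it follows that $(q_i)$ mimics $q$.

The remaining assertions follow by splitting each integral over $E_i(\eta)$ and its complement and applying (4). □

## 3. ESTIMATOR AND THEOREMS

We now construct a single estimator, independent of $\varepsilon$, $\theta$ and $p$, that attains all our upper bounds. It is a histogram updated at stopping times, as in Morvai, Kulkarni and Nobel [13]. Our stopping rule waits until the reweighted sample reproduces the known design.

Choose finite partitions $\mathcal A_1,\mathcal A_2,\ldots$ of $S$, up to null sets, into cells of positive measure. Each $\mathcal A_k$ refines its predecessor and the dyadic partition of level $k$. We choose them together with numbers $t_k>0$ as follows.

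* In Case I, take $t>0$ and a set $E$ of positive measure with $w\ge t$ a.e. on $E\times J$. Put $t_k=t$, and let $E$ be a union of cells of $\mathcal A_1$.
* Otherwise, take $t_k\downarrow0$ with $\|a-a^{(t_k)}\|_1+\|b^{(t_k)}-b\|_1\le2^{-k-1}$. Round $a^{(t_k)}$ down and $b^{(t_k)}$ up to multiples of $2^{-k-2}$, obtaining $a_k$ and $b_k$. Let both be constant on the cells of $\mathcal A_k$.

In the second situation, the intervals $[a_k,b_k]\subseteq[-1,1]$ decrease with $k$, and

$$\|a-a_k\|_1+\|b_k-b\|_1\le2^{-k},\qquad a_k\le\rho\le b_k\ \text{ a.e. on }\{w<t_k\}. \tag{7}$$

Put $\delta_n=n^{-1/8}$, $\tau_k=\min\{t_k,\ 2^{-k-3}\min_{A\in\mathcal A_k}|A|\}$, and

$$\widehat M_n(\phi)=\frac1n\sum_{i=1}^n\frac{\phi(X_i,Y_i)}{w(X_i,Y_i)}\mathbf 1\{w(X_i,Y_i)\ge\delta_n\},\qquad M_n(\phi)=\mathbb E\widehat M_n(\phi)=\frac1\mu\iint_{w\ge\delta_n}\phi q .$$

Let $T_0=0$. Let $T_k$ be the first $n>T_{k-1}$ such that $\delta_n\le\min\{\tau_k,\widehat M_n(1)\}$ and

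$$\left|\frac{\widehat M_n(\mathbf 1_A)}{|A|\,\widehat M_n(1)}-1\right|\le2^{-k}\qquad\text{for all }A\in\mathcal A_k. \tag{8}$$

With $\widetilde r_0=0$, define

$$\widetilde r_k=\sum_{A\in\mathcal A_k}\frac{\widehat M_{T_k}(\rho\mathbf 1_A)}{\widehat M_{T_k}(\mathbf 1_A)}\mathbf 1_A,\qquad r_n^*=\widetilde r_k\quad\text{for }T_k\le n<T_{k+1}. \tag{9}$$

Then $|r_n^*|\le1$. If $w$ depends only on $y$, the partitions can be dyadic, and $\widetilde r_k$ is a ratio of two Haar wavelet estimators. We need four properties of $r^*$.

*Sampling error.* For $|\phi|\le1$, Hoeffding's inequality [8] gives

$$\mathbb P\big(|\widehat M_n(\phi)-M_n(\phi)|>\delta_n^2\big)\le2\exp(-n^{1/4}/2).$$

Hence $\widehat M_n(\mathbf 1_A)\to|A|/\mu$ and $\widehat M_n(1)\to1/\mu$ a.s., so every $T_k$ is a.s. finite.

Call $k\ge1$ *inaccurate* if $|\widehat M_n(\phi)-M_n(\phi)|>\delta_n^2$ for some $n$ with $\delta_n\le\tau_k$ and some $\phi\in\{1,\mathbf 1_A,\rho\mathbf 1_A:A\in\mathcal A_k\}$. For such $n$, this family has at most $2^{-k}n^{1/8}$ members. A union bound shows that $k$ is inaccurate with probability $O(2^{-k})$. Let $L$ be the last inaccurate index, or $0$ if there is none. Then $\sup_q\mathbb E_qL<\infty$.

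For $k>L$, define

$$m_k=\iint_{w\ge\delta_{T_k}}q,\qquad Q_k[\phi]=\frac{M_{T_k}(\phi)}{M_{T_k}(1)}=\frac1{m_k}\iint_{w\ge\delta_{T_k}}\phi q.$$

Let $r_k$ be the conditional expectation of $\rho$ given $\mathcal A_k$ under the probability measure $Q_k$. At $n=T_k$, the stopping rule gives

$$\delta_n^2\le2^{-k-3}|A|\,\widehat M_n(1)\le2^{-k-2}\widehat M_n(\mathbf 1_A).$$

Thus all these denominators are positive and, with absolute constants,

$$Q_k[\mathbf 1_A]=|A|\,(1+O(2^{-k}))\quad(A\in\mathcal A_k),\qquad \|\widetilde r_k-r_k\|_\infty=O(2^{-k}). \tag{10}$$

*Consistency.* Let $\bar r_k$ be the Lebesgue average of $r_q$ on the cells of $\mathcal A_k$. On each cell, $|r_k-\bar r_k|$ is at most twice the fraction of its mass lying in $\{w<\delta_{T_k}\}$. Therefore $\|r_k-\bar r_k\|_1\le2(1-m_k)\to0$. Also $\bar r_k\to r_q$ in $L^1$, by martingale convergence. By (10) and boundedness, $\mathbb E_q\|r_n^*-r_q\|_p^p\to0$ for all $q\in\mathcal Q$ and $1\le p<\infty$.

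*An inequality for increments.* Let $L<k<l$ and $\eta=1-m_k/m_l$. Then

$$R=Q_l-(1-\eta)Q_k$$

is a nonnegative, absolutely continuous measure of mass $\eta$ on $\{w<t_k\}$.

Let $F(x,z)$ and $G(x,z)\ge0$ be constant in $x$ on the cells of $\mathcal A_k$, and continuous and convex in $z\in[-1,1]$. Let $F$ be continuously differentiable in $z$. Suppressing $x$, put

$$B(z',z)=F(z')-F(z)-F'(z)(z'-z),\qquad \Psi_t=Q_t[B(\rho,r_t)+G(\rho)]\quad(t=k,l).$$

Assume that $B(z',z)\ge|z'-z|^p$. Conditioning on $\mathcal A_l$ gives

$$Q_l[B(r_l,r_k)]+Q_l[B(\rho,r_l)]=Q_l[B(\rho,r_k)].$$

Together with (10), this yields

$$\|\widetilde r_l-\widetilde r_k\|_p^p+\Psi_l\le(1-\eta)\Psi_k+R[B(\rho,r_k)+G(\rho)]+O(2^{-k}). \tag{11}$$

In Cases II and III, suppose in addition that, for some $H$ constant on the cells of $\mathcal A_k$,

$$B(z',z)\le G(z)\quad\text{and}\quad G(z')\le H\qquad\text{whenever }z'\in[a_k,b_k],\ |z|\le1. \tag{12}$$

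By (7), the term involving $R$ in (11) is at most $R[G(r_k)+H]$. This integrand is constant on the cells of $\mathcal A_k$. Applying (10) at both $k$ and $l$ gives

$$R[G(r_k)+H]=\eta\,Q_k[G(r_k)]+\eta\int_SH+O(2^{-k}).$$

By Jensen's inequality, $Q_k[G(r_k)]\le Q_k[G(\rho)]\le\Psi_k$. Consequently,

$$\|\widetilde r_l-\widetilde r_k\|_p^p\le\Psi_k-\Psi_l+\eta\int_SH+O(2^{-k}). \tag{13}$$

The constant depends only on $p$ and the maxima of $G$ and $H$.

*Counting.* Suppose that numbers $W_k\in[0,W]$ satisfy

$$\|\widetilde r_l-\widetilde r_k\|_p^p\le W_k-W_l+C2^{-k}\qquad\text{for }\max(L,k_0)<k<l.$$

Successive fluctuations of $r^*$ start at distinct indices $k$. At most $L+k_0+1$ of them start at an index $k\le\max(L,k_0)$. List the indices of the endpoints of the others in increasing order, and sum the inequality over consecutive pairs. We obtain

$$N_{\varepsilon,p}(r^*)\le L+k_0+1+\varepsilon^{-p}(W+C2^{-k_0}). \tag{14}$$

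**THEOREM 1.** *Consider the model (1)–(2) under the assumptions of Section 1, and let $1\le p<\infty$.*

(i) *In Case I, $\displaystyle\lim_{\varepsilon\to0}\varepsilon^2\mathcal N_2(\varepsilon,0)=1$.*

(ii) *In Case II, $\displaystyle\lim_{\varepsilon\to0}\varepsilon^2\mathcal N_2(\varepsilon,0)=2+2\|a\|_2^2$. If moreover $|a|=1$ a.e. and $p\ge2$, then $\displaystyle\lim_{\varepsilon\to0}\varepsilon^p\mathcal N_p(\varepsilon,0)=2^p$.*

(iii) *In Cases I and II, $\mathcal N_p(\varepsilon,0)\sim\varepsilon^{-\max(p,2)}$ for small $\varepsilon$.*

(iv) *In Case III, $\mathcal N_p(\varepsilon,0)=\infty$ whenever $\varepsilon<\|b-a\|_p$.*

*The estimator (9) attains the upper bounds in* (i)–(iii).

*Remark 1.* The constant in $L^2$ is thus $1$, a number in $[2,4]$, or infinite. It does not depend on how fast $\omega$ approaches zero. Since $\alpha$ and $n_0$ are arbitrary, the fluctuations in the lower bounds can be forced with probability close to one and after any prescribed sample size.

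*Remark 2.* When $\omega\sim1$ and $h\sim1$, the wavelet estimator $\widehat r_n$ of [5] is optimal in $L^2$ once an initial segment is discarded. Take its level $j$ nondecreasing with $2^{jd}\sim n^{1/3}$, and let $P_j$ be its projection. Inequalities (10)–(17) of [5] give $\mathbb E\|\widehat r_n-P_jr\|_6^6\lesssim n^{-4/3}$. For each $\gamma>0$, the expected number of $n\ge n_0$ with $\|\widehat r_n-P_jr\|_2>\gamma$ therefore tends to zero uniformly in $q$ as $n_0\to\infty$. Each such $n$ is an endpoint of at most two fluctuations. By orthogonality, there are at most $(\varepsilon-2\gamma)^{-2}$ others when $\gamma<\varepsilon/2$.

*Proof. Upper bounds.* In Case I, $Q_k[\mathbf 1_E]=|E|/m_k$. By (10), $\eta\le1-m_k=O(2^{-k})$. Take $F=z^2$ and $G=0$ in (11). The term involving $R$ is at most $4\eta$, and $\Psi_k\le1$. So (14) holds with $p=2$ and $W=1$.

In Case II, take $F=z^2$ and

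$$G_k(z)=\max_{z'\in[a_k,b_k]}(z-z')^2,\qquad H=(b_k-a_k)^2.$$

Then (12) holds, and $\int H=O(2^{-k})$ by (7). Put $W_k=Q_k[(\rho-r_k)^2+G_k(\rho)]$. Since $G_l\le G_k$, (13) gives

$$\|\widetilde r_l-\widetilde r_k\|_2^2\le W_k-W_l+O(2^{-k}).$$

Now $G_k(z)\le(z-a_k)^2+4(b_k-a_k)$ and $-r_k^2-2a_kr_k\le a_k^2$. By (7) and (10),

$$W_k\le Q_k[2\rho^2-r_k^2-2a_kr_k+a_k^2]+O(2^{-k})\le2+2\|a\|_2^2+O(2^{-k}).$$

So (14) holds with $p=2$ and $W=2+2\|a\|_2^2+O(2^{-k_0})$.

In both cases, take expectations in (14), let $\varepsilon\to0$, and then let $k_0\to\infty$. This proves the upper bounds for $p=2$. For $p<2$, we have $N_{\varepsilon,p}\le N_{\varepsilon,2}$. For $p>2$, the bound $|r_n^*|\le1$ gives $N_{\varepsilon,p}(r^*)\le N_{\varepsilon',2}(r^*)$, where $\varepsilon'^2=2^{2-p}\varepsilon^p$. The remaining upper bounds follow, including the constant $2^p$.

*Lower bounds.* We construct densities forcing the stated numbers of fluctuations and then let $\alpha\to0$. Each step applies Lemma 2.2 or 2.3, followed by Lemma 2.1, and replaces $q$ by $q_i$ for a sufficiently large $i$.

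For $0<\gamma<1$, let $q^\pm$ be densities on $J$ concentrated on $\{\pm\rho>1-\gamma\}$. For a measurable $z:S\to[-1,1]$, the density

$$q^z=\tfrac12(1+z)q^++\tfrac12(1-z)q^-$$

satisfies $|r_{q^z}-z|\le\gamma$ and $\Phi(q^z)=1-\|z\|_2^2+O(\gamma)$.

(i) While $\Phi(q)>4\varepsilon$, use Lemma 2.2 with the constant $c$ determined by $\|cv_q\|_2^2=(1+\varepsilon/2)\varepsilon^2$. This $c$ is at most $\frac12$ because $\|v_q\|_2\ge\Phi(q)$. Each step adds a fluctuation in $L^2$ and lowers $\Phi$ by an amount between $\varepsilon^2$ and $(1+\varepsilon)\varepsilon^2$. Starting from $q$, we reach $\Phi\le4\varepsilon$ after gaining at least

$$\frac{\Phi(q)-4\varepsilon}{(1+\varepsilon)\varepsilon^2} \tag{15}$$

fluctuations. Start from $q^z$ with $z=0$, let $\varepsilon\to0$, and then let $\gamma\to0$.

(ii) Here $\Lambda_p=0$ and $\Gamma_p(q)=\|r_q-a\|_p^p$. While $\Gamma_p(q)>2\varepsilon^p$, use Lemma 2.3 with $u=a$ and $\eta\,\Gamma_p(q)=(1+\varepsilon/2)\varepsilon^p$. By (6), each step adds a fluctuation in $L^p$ and lowers $\Gamma_p$ by an amount between $\varepsilon^p$ and $(1+\varepsilon)\varepsilon^p$. Starting from $q$, we gain at least

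$$\frac{\Gamma_p(q)-2\varepsilon^p}{(1+\varepsilon)\varepsilon^p} \tag{16}$$

fluctuations. Take $z=-a$, so that $\Gamma_p(q^z)=2^p\|a\|_p^p+O(\gamma)$. When $|a|=1$, this gives the constant $2^p$.

For general $a$ and $p=2$, first run the procedure of (i) from the same $q^z$. By Lemma 2.2, the quantity

$$\Phi(q)+\Gamma_2(q)=\iint(\rho-a)^2q$$

can be kept within $\varepsilon$ of its initial value. The procedure therefore ends with $\Gamma_2\ge\Phi(q^z)+\Gamma_2(q^z)-5\varepsilon$. Now apply (16) and add (15). As $\varepsilon\to0$, the resulting lower bound, multiplied by $\varepsilon^2$, tends to

$$2\Phi(q^z)+\Gamma_2(q^z)=2+2\|a\|_2^2+O(\gamma).$$

(iii) We prove the following claim, which holds in all three cases.

> For fixed $s>0$ and small $\varepsilon$, starting from any $q$ with $\Phi(q)\ge2s$, one can gain $\gtrsim\varepsilon^{-\max(p,2)}$ fluctuations while changing $\mu$ arbitrarily little.

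While $\Phi(q)\ge s$, the set $\{v_q\ge s/2\}$ has measure at least $s/2$. Choose a subset $D$ of it and a number $t\le s/4$ with $t|D|^{1/p}=2\varepsilon$. For $p\le2$ take $|D|=s/2$, and for $p>2$ take $t=s/4$. Apply Lemma 2.2 with $c=t/v_q$ on $D$ and $c=0$ elsewhere. This adds a fluctuation and lowers $\Phi$ by at most $2t^2|D|\lesssim\varepsilon^{-\max(p,2)}$. The claim follows, and it implies (iii).

(iv) Let $\varepsilon^p<\lambda<\Lambda_p$. By (6) with $\eta$ close to $1$, there is $q_\lambda\in\mathcal Q$ with $\Gamma_p(q_\lambda)>\lambda$. Starting from $q_\lambda$, apply Lemma 2.3 repeatedly with $\eta=\varepsilon^p/\lambda$ and with $u$ the farthest endpoint. By (6), every step adds a fluctuation and preserves $\Gamma_p>\lambda$. It multiplies $\mu$ by a factor arbitrarily close to $1-\eta$. Hence, for every $\theta\ge0$,

$$\mathcal N_p(\varepsilon,\theta)\ge N\qquad\text{whenever}\qquad(1-\varepsilon^p/\lambda)^N\mu(q_\lambda)>\theta. \tag{17}$$

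For $\theta=0$, this holds for all $N$. □

The last construction drives $\mu$ to zero. The next theorem measures exactly what a lower bound on $\mu$ restores.

**THEOREM 2.** *Under the assumptions of Section 1, suppose that Case III holds, and let $1\le p<\infty$. For all sufficiently small $\varepsilon,\theta>0$,*

$$\mathcal N_p(\varepsilon,\theta)\sim\varepsilon^{-\max(p,2)}\ln(1/\theta).$$

*If $p\ge2$, then*

$$\lim_{\varepsilon,\theta\to0}\frac{\varepsilon^p\,\mathcal N_p(\varepsilon,\theta)}{\ln(1/\theta)}=\|b-a\|_p^p .$$

*The estimator (9), which does not use $\theta$, attains both upper bounds.*

*Remark 3.* When $\omega\le1$ is a selection probability, $\mu$ is the overall selection rate. For $p\ge2$, each halving of the guaranteed rate costs, to leading order, $(\|b-a\|_p/\varepsilon)^p\ln2$ further revisions. For $p<2$, Theorems 1 and 2 give only the order. The same is true for $p>2$ in Cases I and II, apart from the situation $|a|=1$.

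*Proof. Lower bounds.* For $p\ge2$, (17) gives

$$\mathcal N_p(\varepsilon,\theta)\ge\frac{\ln(\mu(q_\lambda)/\theta)}{-\ln(1-\varepsilon^p/\lambda)}-1.$$

Since $q_\lambda$ does not depend on $\varepsilon$ or $\theta$, the lower limit of the ratio in the theorem is at least $\lambda$. Let $\lambda\uparrow\Lambda_p$.

For $p<2$, apply Lemma 2.3 with $\eta=\frac12$ and $u=(a+b)/2$. This produces a density with $\Phi>\Lambda_2/10$. The claim in the preceding proof, with $s=\Lambda_2/20$, then supplies $\gtrsim\varepsilon^{-2}$ fluctuations. Such a round multiplies $\mu$ by a factor arbitrarily close to $\frac12$. Starting from any fixed density, we can perform $\gtrsim\ln(1/\theta)$ rounds inside $\mathcal Q_\theta$.

*Upper bounds.* Since $N_{\varepsilon,p}\le N_{\varepsilon,2}$ for $p<2$, it suffices to treat $p\ge2$. Fix an integer $\kappa\ge1$ and put

$$\gamma=2^{-\kappa},\qquad \ell=b_\kappa-a_\kappa,\qquad \zeta(z)=\operatorname{dist}(z,[a_\kappa,b_\kappa]).$$

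Define

$$F(z)=(\ell+\gamma)^{p-2}z^2+2^p\gamma^{-2}\zeta(z)^2,$$

$$G(z)=(\ell+\gamma)^{p-2}(\ell+\zeta(z))^2+2^{p+2}\gamma^{-2}\zeta(z),\qquad H=(\ell+\gamma)^p.$$

Both $F$ and $G$ are convex, and $F$ is continuously differentiable. Let $K$ be the part of the segment between $z$ and $z'$ that lies outside $[a_\kappa,b_\kappa]$. By Taylor's formula,

$$B(z',z)=(\ell+\gamma)^{p-2}(z'-z)^2+2^{p+1}\gamma^{-2}\int_K|z'-t|\,dt. \tag{18}$$

If $|z'-z|\le\ell+\gamma$, the first term is at least $|z'-z|^p$. Otherwise $|K|\ge\gamma$, so the integral is at least $\gamma^2/2$ and the second term is at least $2^p$. In either case $B(z',z)\ge|z'-z|^p$.

If $z'\in[a_\kappa,b_\kappa]$, then $|z'-z|\le\ell+\zeta(z)$, and the integral in (18) is at most $2\zeta(z)$. Thus (12) holds for all $k\ge\kappa$. Since $\eta\le\ln(m_l/m_k)$, inequality (13) gives the increment bound required for (14) with

$$W_k=\Psi_k+\ln(1/m_k)\int_SH .$$

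Here $\Psi_k\le C_\kappa$ for a constant $C_\kappa$, and $\int H\le\Lambda_p+O(\gamma)$ by (7).

Take $k_0=\max\{\kappa,\lceil\log_2(1/\theta)\rceil\}$. For $q\in\mathcal Q_\theta$ and $k>\max(L,k_0)$,

$$\theta<\mu(q)\le\|w\|_\infty m_k+\delta_{T_k}\le\|w\|_\infty m_k+\theta/2.$$

So $m_k\ge\theta/(2\|w\|_\infty)$. After enlarging $C_\kappa$, (14) yields

$$\varepsilon^p\,\mathbb E_qN_{\varepsilon,p}(r^*)\le\varepsilon^p(\mathbb E_qL+k_0+1)+C_\kappa+(\Lambda_p+O(\gamma))\ln\frac{2\|w\|_\infty}{\theta}.$$

Take the supremum over $\mathcal Q_\theta$ and divide by $\ln(1/\theta)$. Let $\varepsilon,\theta\to0$, and then let $\kappa\to\infty$. □

Finally, the $L^\infty$ consistency theorem of [5] admits no improvement of this kind, even when $\omega\equiv1$.

**THEOREM 3.** *Under the assumptions of Section 1, let $\mathcal Q'$ consist of those $q$ for which $r_q$ is infinitely differentiable with compact support in $(0,1)^d$. If $\|\widehat r_n-r_q\|_\infty\to0$ in probability for every $q\in\mathcal Q'$, then*

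$$\sup_{q\in\mathcal Q'}\mathbb E_qN_{\varepsilon,\infty}(\widehat r)=\infty\qquad\text{for every }0<\varepsilon<1.$$

*Proof.* Take $q^\pm$ as in the proof of Theorem 1, with $\beta=\int\rho q^+>\varepsilon$. Let $q^\circ$ be the mixture of $q^+$ and $q^-$ under which $\rho$ has mean zero. For a smooth $t:S\to[0,1]$ with compact support in $(0,1)^d$, the density $(1-t)q^\circ+tq^+$ belongs to $\mathcal Q'$ and has regression function $\beta t$.

Fix $N$ disjoint open balls in $(0,1)^d$ and start from $t=0$. In each ball in turn, add to $t$ a smooth bump of height $1$ and radius $1/i$. As $i\to\infty$, the observed densities converge in $L^1$ to the preceding one, so the new conditional densities mimic the preceding one. The regression function moves by $\beta>\varepsilon$ in $L^\infty$. By Lemma 2.1, the last density forces $N$ fluctuations, and $N$ is arbitrary. □
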